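# Sharp Noise Thresholds and Logarithmic Rates for Adversarial Ramp Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Gaussian signal, Wang, Wang and Chen showed that the adversarial ramp risk is minimized without pure-noise features and that the fitted noise weight has order $n^{-1/2}$. We determine exactly how far these conclusions extend to log-concave signals. Take attack budget $\varepsilon$, ramp width $\gamma$, unit norm bound and optimal risk below one half. The optimum ignores the noise for every log-concave signal if and only if the noise variance is at most an explicit threshold, approximately $0.6275\,\varepsilon\gamma+0.2337\,\gamma^2$. Up to this threshold, a regularity condition gives a root-$n$ limit with a sharp variance bound. At every larger variance we construct a log-concave signal whose unique optimum ignores the noise, yet whose fitted noise weight has exact order $(\log n)^{-1/2}$. The same rate occurs for standard Gaussian data labeled without error by a halfspace, where the classification error is asymptotic to $\varepsilon/(\pi\sqrt{\log n})$. We also characterize the bounded margin losses for which deleting noise never hurts, whatever the signal.

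## 1 Introduction

An estimator may keep weight on features that its population target discards. Wang, Wang and Chen [1] measure this weight for adversarial ramp classifiers with a Gaussian signal. When the optimal risk is below $1/2$, they prove that deleting the noise block, or *tail*, improves every near-optimal classifier. They also prove that the fitted tail is asymptotically normal at rate $n^{-1/2}$. Neither result needs the tail variance to be small.

For log-concave signals, these conclusions end at explicit noise levels. Past the larger level, the fitted tail can converge more slowly than any power of $n$, even in two dimensions and with a unique tail-free optimum. There are three groups of results.

1. **Sharp population thresholds.** At each risk level we find the largest tail variance for which deletion always helps, and the largest for which all optima are tail-free. Neither depends on the dimension or the signal covariance (Theorem 1).
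2. **A rate dichotomy.** The second threshold also separates root-$n$ convergence for all regular log-concave signals from examples with rate $(\log n)^{-1/2}$. Both limit laws are explicit (Theorem 2).
3. **Halfspaces and other losses.** The logarithmic rate holds for noiseless Gaussian halfspaces at every positive attack budget (Corollary 1). Without assumptions on the signal, tail deletion is equivalent to convexity of the loss in an exponential coordinate (Proposition 2).

**Related Work.** The closest work is [1], whose deletion path we reuse. Ho-Nguyen and Wright [2] prove uniqueness of the stationary point of a regularized ramp risk for spherically symmetric data. Zou et al. [3] bound the robust error of adversarial training under isotropic log-concave marginals. Koo et al. [4] obtain root-$n$ limits for the hinge loss. Sabato et al. [5] give sample-size lower bounds for margin-error minimization at constant accuracy.

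Two underlying mechanisms are known. Added noise can improve a fixed threshold detector [6], and a degenerate minimum slows an M-estimator [7, 8]. Our contribution is the exact boundary for these effects and an exponentially flat example everywhere beyond it. Learning curves for fixed-margin perceptron rules have also been computed by the nonrigorous replica method in proportional limits [9]. That literature may anticipate the rate in Corollary 1, but we know of no proof of it.

## 2 Model and Population Thresholds

Let $Y\in\{-1,1\}$ and $X=(Z,\tau G)\in\mathbb R^r\times\mathbb R^k$, where $\tau>0$ and $G\sim N(0,I_k)$ is independent of $(Y,Z)$. The *signal* is $S=YZ$; it is Gaussian in [1]. The signed tail $V=\tau YG\sim N(0,\tau^2I_k)$ is independent of $S$. For $\varepsilon\ge0$, $\gamma>0$ and $w=(a,b)$, put

$$
M_w=a^\top S+b^\top V-\varepsilon\|w\|,\qquad \phi_\gamma(x)=\min\{1,(1-x/\gamma)_+\},\qquad R(w)=\mathbb E\phi_\gamma(M_w).
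$$

Let $R^\star$ be the minimum over the unit ball and $\mathcal E=R-R^\star$. A ball of radius $B$ reduces to this case on replacing $\gamma$ by $\gamma/B$. Since $\phi_\gamma(cx)\le\phi_\gamma(x)$ for $c\ge1$, normalizing $w$ never increases its risk [1, Proposition 1].

Throughout, $N$ is standard normal and $W$ is uniform on $[0,1]$, independent of each other and of the data. Thus $R(w)=\mathbb P(M_w\le\gamma W)$. We write $\varphi_t$ for the $N(0,t)$ density and $\Phi$ for the distribution function of $N$.

Fix a risk level $\alpha\in(0,1)$. Define $K>0$ and the decreasing function $\vartheta$ by

$$
\mathbb Ee^{-KW}=\frac{1-e^{-K}}K=1-\alpha,\qquad \vartheta(x)=\frac{\mathbb E[We^{-xW}]}{\mathbb Ee^{-xW}}=\frac1x-\frac1{e^x-1}.
$$

The two thresholds are

$$
\tau_{\rm del}^2=\frac{\varepsilon\gamma}K,\qquad \tau_{\rm opt}^2=\frac{\varepsilon\gamma+\vartheta(K)\gamma^2}K. \tag{1}
$$

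The second is strictly decreasing in $\alpha$. At $\alpha=1/2$, $K\approx1.5936$ and $\vartheta(K)=1-1/K$.

**Lemma 1 (Window Inequalities).** *Let $M$ have a positive log-concave density $f$ on $\mathbb R$, with $\mathbb E\phi_\gamma(M)\le\alpha$. Put $p=\mathbb P(0<M<\gamma)$. Then*

$$
f(0)-f(\gamma)<Kp/\gamma,\qquad \mathbb E[M;\,0<M<\gamma]\ge\gamma\vartheta(K)p.
$$

*Proof.* Rescale to $\gamma=1$. The survival function $\bar F$ is log-concave, so the hazard $h=f/\bar F$ is nondecreasing. The usual exponential comparison [10] gives

$$
1-\alpha\le\mathbb E\min\{1,M_+\}=\int_0^1\bar F<\int_0^1e^{-h(0)x}\,dx .
$$

Hence $h(0)<K$, and $f(0)-f(1)=h(0)\bar F(0)-h(1)\bar F(1)\le h(0)p<Kp$.

For the second inequality, choose $g(x)=ce^{-Kx}$ with $\int_0^1g=p$. Suppose that $\int_0^1xf<\int_0^1xg=\vartheta(K)p$. The set $I=\{f>g\}$ is an interval by log-concavity. It meets $(0,1)$, because $f$ and $g$ differ there and have equal mass.

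If $I$ also met $[1,\infty)$, then $I\cap(0,1)=(x_0,1)$ for some $x_0$. This would give $\int_0^1(x-x_0)(f-g)\ge0$, contrary to our supposition. So $f\le g$ on $[1,\infty)$, and $\bar p=\bar F(1)$ satisfies $\bar p/(p+\bar p)\le e^{-K}$. We reach the contradiction

$$
1-\alpha<\vartheta(K)p+\bar p\le\frac{\vartheta(K)p+\bar p}{p+\bar p}\le\vartheta(K)(1-e^{-K})+e^{-K}=1-\alpha.\qquad\square
$$

**Theorem 1 (Sharp Tail Deletion).** *Let $S$ be log-concave. Put $s^2=3\max\{\|\operatorname{Cov}S\|_{\rm op},\tau^2\}+\gamma^2/4$ and $\Omega=R/(1-R)$. In (a) and (b), let $w=(a,b)$ satisfy $\|w\|\le1$, $b\ne0$ and $R(w)\le\alpha$.*

*(a) If $\tau\le\tau_{\rm del}$, then $\bar w=(a,0)$ satisfies $R(\bar w)<R(w)$ and*

$$
\Omega(w)\ge\Omega(\bar w)\exp\Big\{\frac{K(\tau_{\rm del}^2-\tau^2)}{2\gamma s}\|b\|^2\Big\}.
$$

*(b) If $\tau\le\tau_{\rm opt}$, then $a\ne0$, and the same conclusions hold with $\bar w=(a/\|a\|,0)$ and $\tau_{\rm opt}$ in place of $\tau_{\rm del}$. In particular, if $R^\star\le\alpha$, every minimizer is tail-free.*

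*(c) Both thresholds are sharp. If $\tau>\tau_{\rm del}$, there is a log-concave signal with $r=1$ and $R(1,0)<\alpha$ for which deletion strictly increases the risk of every unit vector near $(1,0)$ with $b\neq0$. If $\tau>\tau_{\rm opt}$, the signal can be chosen so that no minimizer is tail-free.*

*Proof.* Consider $M=c(U+\sqrt tN)-e$, with $U$ log-concave and $c,t>0$. Its density $f$ is smooth, positive and log-concave. Put $\Psi=\mathbb E\phi_\gamma(M)$ and define $p$ as in Lemma 1. Differentiation and the heat equation give

$$
\gamma\,\partial_e\Psi=p,\qquad \gamma c\,\partial_c\Psi=-\mathbb E[M+e;\,0<M<\gamma],\qquad \gamma\,\partial_t\Psi=-\tfrac12c^2\{f(0)-f(\gamma)\}. \tag{2}
$$

We use two further facts. First, a log-concave density with distribution function $F$ and variance $v$ is at least $\min\{F,1-F\}/\sqrt{3v}$ [11, Proposition 4.1]. Applied to $M_w-\gamma W$ at zero, this gives

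$$
p/\gamma\ge R(w)\{1-R(w)\}/s\qquad(\|w\|\le1). \tag{3}
$$

Second, suppose the risk along a path ends at a value at most $\alpha$, and has positive derivative at every positive time when it is at most $\alpha$. It cannot reach $\alpha$ from above, so it is at most $\alpha$ and strictly increasing along the whole path.

(a) Along $w_x=(a,\sqrt x\,b)$, $0<x\le1$, equation (2) and Lemma 1 give

$$
\frac{d}{dx}R(w_x)=\frac{\|b\|^2}{2\gamma}\Big[\frac{\varepsilon p}{\|w_x\|}-\tau^2\{f(0)-f(\gamma)\}\Big]>\frac{Kp\|b\|^2}{2\gamma^2}(\tau_{\rm del}^2-\tau^2)
$$

whenever $R(w_x)\le\alpha$. By the second fact, this holds for all $x$. Divide by $R(1-R)$, use (3) and integrate.

(b) By normalization we may assume $\|w\|=1$. Define

$$
\chi(M)=\mathbb E[M+\varepsilon;\,0<M<\gamma]-\tau^2\{f(0)-f(\gamma)\}.
$$

Whenever the risk is at most $\alpha$, Lemma 1 gives

$$
\chi(M)>Kp(\tau_{\rm opt}^2-\tau^2)/\gamma\ge0. \tag{4}
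$$

Since $\chi(\tau N-\varepsilon)=0$, we have $a\ne0$. Fix $u=a/\|a\|$ and the direction of $b$, and parametrize the corresponding arc of the sphere by

$$
t=\tau^2\|b\|^2/\|a\|^2,\qquad y=1/\|a\|=\sqrt{1+t/\tau^2}.
$$

The margin has the law of $M=(u^\top S+\sqrt tN)/y-\varepsilon$. By (2),

$$
\frac{dR}{dt}=\frac{\chi(M)}{2\gamma(\tau^2+t)}. \tag{5}
$$

Conclude as in (a), using $\int_0^t dx/\{2(\tau^2+x)\}=\log y\ge\|b\|^2/2$.

(c) Take $r=1$ and $a>0$, and keep the coordinates $t,y$. For a function $f$, set

$$
\mathcal G_t(x)=\mathbb P\{x+\sqrt tN>y(\varepsilon+\gamma W)\},\qquad H_f(t)=\int f\,\mathcal G_t .
$$

If $f$ is the signal density, then $1-R(w)=H_f(t)$. For $\lambda>0$, let $q(x)=\lambda e^{-\lambda(x-\varepsilon)}$ on the whole line. Fubini's theorem gives

$$
H_q(t)=e^{\lambda\varepsilon+\lambda^2t/2}\,\mathbb Ee^{-\lambda y(\varepsilon+\gamma W)},\qquad (\log H_q)'(0)=\frac{\lambda}{2\tau^2}\{\lambda\tau^2-\varepsilon-\gamma\vartheta(\lambda\gamma)\}. \tag{6}
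$$

For fixed $\delta>0$ and $t\downarrow0$,

$$
\int_{-\infty}^{\varepsilon-\delta}q\,\mathcal G_t=\exp\Big\{-\frac{\delta^2+o(1)}{2t}\Big\}. \tag{7}
$$

The upper bound follows from $\mathcal G_t(\varepsilon-z)\le e^{-z^2/(2t)}$. For the lower bound, restrict to $\delta\le z\le\delta+\eta$ and $W\le\eta$, with $\eta$ arbitrarily small.

Now take $\lambda<K/\gamma$ and the log-concave density

$$
f=e^{-\lambda\delta}q\,\mathbf 1_{(\varepsilon-\delta,\infty)}. \tag{8}
$$

For small $\delta$ we have $R(1,0)=1-e^{-\lambda\delta}\mathbb Ee^{-\lambda\gamma W}<\alpha$ and $R(-1,0)\ge e^{-\lambda\delta}>\alpha$. Thus $(1,0)$ is optimal among tail-free vectors.

By (7), $H_f=e^{-\lambda\delta}H_q+o(t)$. Also $1-R(a,0)=e^{-\lambda\delta}\mathbb Ee^{-\lambda y\gamma W}$, so

$$
\frac{1-R(a,b)}{1-R(a,0)}=1+\frac{\lambda t}{2\tau^2}(\lambda\tau^2-\varepsilon)+o(t).
$$

If $\tau>\tau_{\rm del}$, the linear coefficient is positive for $\lambda$ near $K/\gamma$. If $\tau>\tau_{\rm opt}$, the derivative in (6) is positive as well, and then $R^\star<R(1,0)$. $\square$

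This explains why no threshold appears in [1]. If a log-concave signal is symmetric about its mean, risk below $1/2$ forces $f(0)\le f(\gamma)$, and the variance term in (2) has the favorable sign. For skewed signals, a small ratio of tail variance to signal variance is no substitute for (1).

**Proposition 1 (Almost All Weight on Noise).** *There are $C_\alpha<\infty$ and a log-concave variable $U$ with the following property. Fix $\tau\ge C_\alpha(\varepsilon+\gamma)$ and let $S=\sigma U$ with $\sigma\to\infty$. Then $R(1,0)\to\alpha/2$, while the minimizers satisfy $|a|=O(1/\sigma)$ and $\|b\|\to1$.*

*Proof.* Let $U+d$ be standard exponential, with $1-e^{-d}=\alpha/2$. Since $\mathbb P(U+\eta N>0)=e^{-d+\eta^2/2}+o(\eta^2)$, we can fix $\eta>0$ and then $C_\alpha$ so that $\mathbb P(U+\eta N\le\eta/C_\alpha)<\alpha/2$. Unit vectors with $a=\tau/(\sigma\eta)$ then have $\limsup R<\alpha/2$.

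Any sequence with $b=0$, or with $\sigma|a|\to\infty$, has $\liminf R\ge\alpha/2$. So minimizers have $\sigma|a|=O(1)$ and $b\ne0$. When $b\neq0$ and $\|w\|<1$, normalization strictly lowers the risk. Hence the minimizers have unit norm. $\square$

## 3 Exact Rates for the Fitted Tail

Fix all parameters and let $R_n$ be the empirical risk of $n$ independent observations. As in [1], let $\widehat w_n=(\widehat a_n,\widehat b_n)$ be a measurable unit vector with

$$
R_n(\widehat w_n)\le\min_{\|w\|=1}R_n(w)+o_p(1/n). \tag{9}
$$

Call a signal *$\alpha$-regular* if:

- it is log-concave and $R^\star<\alpha$;
- $R$ has a unique minimizer on the sphere, of the form $w^\star=(u_\star,0)$;
- $U=u_\star^\top S$ has a density $f$ that is positive near $[\varepsilon,\varepsilon+\gamma]$.

Put

$$
A=\mathbf 1\{\varepsilon<U<\varepsilon+\gamma\},\qquad p=\mathbb EA,\qquad \gamma h_b=\mathbb E[UA]-\tau^2\{f(\varepsilon)-f(\varepsilon+\gamma)\}.
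$$

Let $\Theta$ be uniform on the unit sphere of $\mathbb R^k$.

**Theorem 2 (Root-$n$ or Logarithmic).** *Assume (9).*

*(a) If $\tau\le\tau_{\rm opt}$, every $\alpha$-regular signal has $h_b>0$ and*

$$
\sqrt n\,\widehat b_n\Rightarrow N(0,v_bI_k),\qquad v_b=\frac{\tau^2p}{\gamma^2h_b^2}.
$$

*Over all $\alpha$-regular signals,*

$$
\sup\,p\,v_b=\Big\{\frac{\gamma\tau}{K(\tau_{\rm opt}^2-\tau^2)}\Big\}^2, \tag{10}
$$

*with value $+\infty$ at the threshold.*

*(b) If $\tau>\tau_{\rm opt}$, then for every sufficiently small $\delta>0$ there is an $\alpha$-regular signal with $r=1$ and $\mathbb ES>0$ such that*

$$
\sqrt{\log n}\;\widehat b_n\Rightarrow(\delta/\tau)\,\Theta .
$$

Part (a) needs no curvature in the signal directions. When $m=\|\mathbb ES\|>0$, the normalized signed mean has asymptotic tail variance $\tau^2/m^2$ by the delta method. The variance ratio is therefore $p^{-1}\cdot m^2pv_b/\tau^2$. This extends the selection and curvature factorization of [1], and (10) bounds the second factor. In part (b) the signed mean keeps its root-$n$ rate, so the ratio of squared tail errors has order $n/\log n$ in probability.

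## 4 Proof of Theorem 2

One empirical expansion serves both parts. For (b), we then construct a signal whose risk is flat to all orders at its minimum.

**Local Expansion.** This step assumes only that $\mathbb E\|S\|^2<\infty$, that $(u_\star,0)$ is the unique sphere minimizer, and that $U$ has no atoms. A pointwise measurable VC-subgraph class with envelope $F$ satisfies

$$
\mathbb E\sup_g|\sqrt n(P_n-P)g|\le C\|F\|_{L^2}, \tag{11}
$$

where $C$ depends only on the VC index [12, Theorems 2.6.7 and 2.14.1]. The classes below are continuous in their parameters and semialgebraic, hence VC [13]. Applied to the losses, (11) gives $\mathcal E(\widehat w_n)=O_p(n^{-1/2})$. By compactness, $\widehat w_n\to w^\star$ in probability.

For a unit vector $u$, put $w(u,b)=(\sqrt{1-\|b\|^2}\,u,b)$ and $\Delta(u,b)=R(w(u,b))-R(u,0)$. Let $\Delta_n$ be the empirical version, and

$$
\zeta_n=\frac1{\gamma\sqrt n}\sum_iA_iV_i\Rightarrow N(0,\tau^2p\gamma^{-2}I_k).
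$$

Consider the functions $\|b\|^{-1}\{\phi_\gamma(M_{w(u,b)})-\phi_\gamma(M_{(u,0)})+Ab^\top V/\gamma\}$ with $\|u-u_\star\|\le\eta$ and $0<\|b\|\le\eta<1$. The ramp is Lipschitz and affine away from its kinks, so an envelope is

$$
F_\eta=\frac{\eta\|S\|}\gamma+\frac{2\|V\|}\gamma\,\mathbf 1\big\{\operatorname{dist}(U,\{\varepsilon,\varepsilon+\gamma\})\le\eta(2\|S\|+\|V\|)\big\}.
$$

It tends to zero in $L^2$ as $\eta\downarrow0$. By (11), any random sequence $(u_n,b_n)$ converging in probability to $(u_\star,0)$ satisfies

$$
\Delta_n(u_n,b_n)=\Delta(u_n,b_n)-n^{-1/2}b_n^\top\zeta_n+o_p(n^{-1/2}\|b_n\|). \tag{12}
$$

Write $\widehat w_n=w(\widehat u_n,\widehat b_n)$. By (9), simultaneously for all $\|b\|\le 1$,

$$
\Delta_n(\widehat u_n,\widehat b_n)\le\Delta_n(\widehat u_n,b)+o_p(1/n). \tag{13}
$$

**Up to the Threshold.** As $(u,t)\to(u_\star,0)$, the margin $M$ in (5) converges in law to $U-\varepsilon$. Log-concave densities that converge weakly to a density converge almost everywhere [14, Proposition 2]. Concavity of their logarithms makes the convergence locally uniform in the interior of the limiting support. Thus $\chi(M)\to\gamma h_b$, and (5) gives

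$$
\Delta(u,b)=\{h_b/2+o(1)\}\|b\|^2\qquad\text{as }(u,b)\to(u_\star,0).
$$

Since $R^\star<\alpha$, inequality (4) passes to the limit:

$$
\gamma h_b\ge Kp(\tau_{\rm opt}^2-\tau^2)/\gamma. \tag{14}
$$

It also holds at a slightly smaller risk level, whose threshold is strictly larger. Hence $h_b>0$.

Taking $b=0$ in (13) and using (12) gives $\widehat b_n=O_p(n^{-1/2})$. Taking $b=\zeta_n/(h_b\sqrt n)$ then gives $\|\sqrt n\,\widehat b_n-\zeta_n/h_b\|^2=o_p(1)$. This proves the limit law, and (14) gives the upper bound in (10).

For equality, use the signals (8), which are $\alpha$-regular by Theorem 1(b). They have $\gamma h_b/p=\varepsilon+\gamma\vartheta(\lambda\gamma)-\lambda\tau^2$. Letting $\lambda\uparrow K/\gamma$ completes part (a).

**Flat Minima.** The next lemma turns flatness of the risk into a limit law.

**Lemma 2.** *Under the assumptions of the local expansion, suppose that $r=1$, $u_\star=1$, $p>0$ and, for some $d>0$,*

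$$
\Delta(1,b)=\exp\Big\{-\frac{d^2+o(1)}{2\|b\|^2}\Big\}\qquad(b\to0).
$$

*Then $\sqrt{\log n}\,\widehat b_n\Rightarrow d\,\Theta$.*

*Proof.* Put $\beta_n=d/\sqrt{\log n}$. The bound $\mathcal E(\widehat w_n)=O_p(n^{-1/2})$ gives $\|\widehat b_n\|\le(1+o_p(1))\beta_n$.

For fixed $c\in(0,1)$, the point $b=c\beta_n\zeta_n/\|\zeta_n\|$ has $\Delta(1,b)=n^{-1/(2c^2)+o(1)}=o(n^{-1/2}\beta_n)$. Since $\Delta\ge0$, equations (12) and (13) yield

$$
\widehat b_n^\top\zeta_n\ge c\beta_n\|\zeta_n\|-o_p(\beta_n).
$$

Now $\|\zeta_n\|^{-1}=O_p(1)$ and $c$ is arbitrary. Together with the norm bound, this gives $\widehat b_n/\beta_n-\zeta_n/\|\zeta_n\|\to0$ in probability. $\square$

**One-Sided Inversion.** We will cancel the entire Taylor series of the risk by changing the signal only to the left of the window. Recall that $y=\sqrt{1+t/\tau^2}$.

**Lemma 3.** *Let $D(t)=\sum_{j\ge2}d_jt^j$ be real analytic at zero. There is a real analytic function $\Gamma(z)=\frac23d_2z^4+O(z^5)$ such that, for every sufficiently small $z_0>0$ and some $c=c(z_0)>0$,*

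$$
\int_0^{z_0}\Gamma(z)\,\varphi_t\big(z+\varepsilon(y-1)\big)\,dz=D(t)+O(e^{-c/t})\qquad(t\downarrow0).
$$

*Proof.* The kernel equals $\varphi_t(z)\kappa(z,t)$, where

$$
\kappa(z,t)=\exp\Big\{-\frac{\varepsilon z(y-1)}t-\frac{\varepsilon^2(y-1)^2}{2t}\Big\}=\sum_{j\ge0}\kappa_j(z)t^j
$$

is holomorphic for $z\in\mathbb C$ and $|t|<\tau^2$. Here $\kappa_0(z)=e^{-\varepsilon z/(2\tau^2)}$. Cauchy's estimates give a constant $L$ with $|\kappa_j(z)|,|d_j|\le L^{j+1}$ for $|z|\le1$.

On bounded holomorphic functions on the disc $|z|<z_0$, with the supremum norm, define $Jg(z)=z\int_0^zg$. Its norm is at most $z_0^2$. Consider the equation

$$
\kappa_0\Gamma+\sum_{j\ge1}J^j(\kappa_j\Gamma)=2\sum_{j\ge2}d_jJ^j1. \tag{15}
$$

For small $z_0$, the operator on the left is $I+Q$ with $\|Q\|\le1/2$. A Neumann series gives a solution with real coefficients, which also solves (15) on every smaller disc. The right side is $\frac23d_2z^4+O(z^6)$, and $Q$ raises the order of vanishing at zero. So $\Gamma$ has the stated form.

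Put $Tg=\int_0^{z_0}g\varphi_t$. Since $z\varphi_t=-t\varphi_t'$, integration by parts gives

$$
TJg=t\,Tg-t\,\varphi_t(z_0)\int_0^{z_0}g .
$$

For $t\le z_0^2$, telescoping yields $|TJ^jg-t^jTg|\le jz_0^{2j+1}\varphi_t(z_0)\|g\|_\infty$. These errors are summable against $L^{j+1}$ when $Lz_0^2<1$. Applying $T$ to (15) therefore gives

$$
T(\kappa\Gamma)=2D(t)\,T1+O(\varphi_t(z_0)).
$$

Finally, $2\,T1=1+O(e^{-z_0^2/(2t)})$. $\square$

**Construction of the Signal.** Let $\tau>\tau_{\rm opt}$ and $r=1$.

*Step 1: a critical exponential.* By the intermediate value theorem, some $\lambda\in(0,K/\gamma)$ satisfies

$$
\lambda\tau^2=\varepsilon+\gamma\vartheta(\lambda\gamma). \tag{16}
$$

Use this $\lambda$ in $q$, and let $f_0=q\mathbf 1_{(\varepsilon,\infty)}$. For the signal density $f_0$ we have $R(-1,0)=1$ and $R(1,0)=\alpha'$, where $\alpha'=1-\mathbb Ee^{-\lambda\gamma W}<\alpha$. Equation (16) says that $\tau$ is exactly the threshold $\tau_{\rm opt}$ at level $\alpha'$. By Theorem 1(b), $(1,0)$ is the unique sphere minimizer for $f_0$.

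*Step 2: cancellation.* By (6) and (16), $H_q'(0)=0$. As a function of $y$, $\log H_q$ is a constant plus $\lambda^2\tau^2y^2/2$ plus a convex log-Laplace transform. Hence $H_q''(0)>0$. Lemma 3 thus applies to

$$
D(t)=\gamma y\{H_q(0)-H_q(t)\},\qquad\text{with } d_2<0.
$$

Define $g(\varepsilon-z)=\Gamma''(z)$ for $0\le z\le z_0$, and $g=0$ elsewhere. Put $\Pi(z)=\mathbb E(\sqrt tN-z-\varepsilon(y-1))_+$. Then

$$
\gamma y\,\mathcal G_t(\varepsilon-z)=\Pi(z)-\Pi(z+\gamma y),\qquad \Pi''(z)=\varphi_t\big(z+\varepsilon(y-1)\big).
$$

For $z\ge0$ and $t\le1$, both $\Pi(z)$ and $|\Pi'(z)|$ are at most $e^{-z^2/(2t)}$. Integrate by parts twice, using $\Gamma(0)=\Gamma'(0)=0$. Lemma 3 gives $\gamma yH_g(t)=D(t)+O(e^{-c/t})$ for some $c>0$. That is,

$$
H_{q+g}(t)=H_q(0)+O(e^{-c/t}). \tag{17}
$$

*Step 3: log-concavity.* For $0\le z\le z_0$,

$$
\log\frac{(q+g)(\varepsilon-z)}{q(\varepsilon-z)}=\log\{1+\lambda^{-1}e^{-\lambda z}\Gamma''(z)\}=\frac{8d_2}\lambda z^2+O(z^3).
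$$

This analytic function has zero value, zero slope and negative second derivative at zero. Fix $z_0$ small enough that $q+g$ is log-concave on $(\varepsilon-z_0,\infty)$ and $q/2\le q+g\le q$. This also fixes $c$ in (17).

*Step 4: truncation.* For $0<\delta<z_0$, let the signal have the log-concave density

$$
f_\delta=m_\delta^{-1}(q+g)\mathbf 1_{(\varepsilon-\delta,\infty)},
$$

where $m_\delta$ is the normalizing constant. Since $\mathcal G_0$ vanishes to the left of $\varepsilon$, equation (17) gives

$$
m_\delta\{R(w)-R(1,0)\}=\int_{-\infty}^{\varepsilon-\delta}(q+g)\,\mathcal G_t+O(e^{-c/t}). \tag{18}
$$

The error term does not depend on $\delta$. Fix $0<\delta_1<\min\{z_0,\sqrt c\}$. By (7), the right side at $\delta=\delta_1$ is positive on some interval $0<t<t_0$. It increases as $\delta$ decreases, so the same $t_0$ works for all $\delta\le\delta_1$.

The complement of the cap $\{a>0,\ t<t_0\}$ in the sphere is compact. By Step 1, the excess risk for $f_0$ is bounded away from zero there. As $\delta\downarrow0$, $f_\delta\to f_0$ in $L^1$, so the risks converge uniformly.

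For all small $\delta$, the unique sphere minimizer is therefore $(1,0)$, with $R^\star<\alpha$. The density is positive near the window, so the signal is $\alpha$-regular. Its mean tends to $\varepsilon+1/\lambda>0$.

Finally, $t\sim\tau^2\|b\|^2$, so (7) and (18) verify the hypothesis of Lemma 2 with $d=\delta/\tau$. This proves part (b). $\square$

## 5 Halfspace Classification and Other Losses

The construction above serves to reach every variance beyond the threshold. The logarithmic rate itself already occurs in a standard model, with no tuning.

**Corollary 1 (Noiseless Gaussian Halfspaces).** *Let $X\sim N(0,\tau^2I_{k+1})$ with $k\ge1$, and $Y=\operatorname{sign}X_1$. Put $\operatorname{err}(w)=\mathbb P(Yw^\top X\le0)$. For all $\varepsilon,\gamma>0$, any estimator satisfying (9) obeys*

$$
\sqrt{\log n}\;\widehat b_n\Rightarrow\frac\varepsilon\tau\,\Theta,\qquad \sqrt{\log n}\;\operatorname{err}(\widehat w_n)\to\frac{\varepsilon}{\pi\tau}\quad\text{in probability}.
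$$

*Proof.* Here $S=|X_1|$. Let $w=(a,b)$ be a unit vector with $b\ne0$. Given $w^\top X=x$, the coordinate $X_1$ is $N(ax,\tau^2\|b\|^2)$. So $Yw^\top X$ has density $2\varphi_{\tau^2}(x)\Phi(ax/(\tau\|b\|))$, and

$$
R(w)-R(1,0)=2\int_\varepsilon^\infty\{1-\phi_\gamma(x-\varepsilon)\}\,\varphi_{\tau^2}(x)\,\Phi\Big(-\frac{ax}{\tau\|b\|}\Big)\,dx>0. \tag{19}
$$

Also $R(-1,0)=1$, so $(1,0)$ is the unique sphere minimizer.

For $w$ near $(1,0)$, bound the last factor above by its value at $x=\varepsilon$. For a lower bound, restrict the integral to $[\varepsilon,\varepsilon+\eta]$ with $\eta$ arbitrarily small. This gives the hypothesis of Lemma 2 with $d=\varepsilon/\tau$. The error is $\arccos(a)/\pi\sim\|b\|/\pi$. $\square$

By the standard VC bound, any halfspace consistent with this sample has error $O_p(\log n/n)$. At $\varepsilon=0$, the integral (19) is asymptotic to a positive multiple of $\|b\|^2$, and (12) gives a root-$n$ tail. The slowdown is therefore caused by the attack budget, which reduced the variance inflation in the settings reported in [1].

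Changing the shape of the loss inside the window gains only a constant factor in (1). A continuous nonincreasing loss equal to one below $0$ and zero above $\gamma$ corresponds to another law for $W$ on $[0,1]$. The proof of Theorem 1(c) applies with $\vartheta\le1$ and any $\lambda<\gamma^{-1}\log\frac1{1-\alpha}$. It produces an optimum that uses the noise whenever

$$
\tau^2>\gamma(\varepsilon+\gamma)\Big/\log\frac1{1-\alpha}.
$$

At $\alpha=1/2$, this covers every $\tau\ge2.5\,\tau_{\rm opt}$.

If log-concavity is simply dropped, the ramp has no positive threshold. Let $S=0$ with probability $\alpha$ and $S=x_1$ otherwise. Every tail-free vector has risk at least $\alpha$. For a fixed unit vector with $a>0$ and $b\ne0$, the risk tends to $\alpha\,\mathbb E\phi_\gamma(\tau\|b\|N-\varepsilon)<\alpha$ as $x_1\to\infty$. The next result identifies the losses for which deletion needs no assumption on the signal.

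**Proposition 2 (Distribution-Free Deletion).** *Let $\varepsilon>0$, and let $\ell:\mathbb R\to[0,1]$ be continuous and nonincreasing with $\ell(\infty)=0$. Put $R_\ell(w)=\mathbb E\ell(M_w)$. The following are equivalent.*

1. *$R_\ell(a,0)\le R_\ell(a,b)$ for every signal and all $\|w\|\le1$.*
2. *The same holds for two-point signals with $r=1$ and all unit vectors with $R_\ell(w)\le\alpha$.*
3. *$\Lambda(\xi)=\ell(\tau^2\varepsilon^{-1}\log\xi)$ is convex on $(0,\infty)$.*

*Proof.* Assume 3. In the unit ball, $\|w\|-\|a\|\ge\|b\|^2/2$. Hence

$$
\mathbb E\big[e^{\varepsilon M_w/\tau^2}\mid S\big]\le e^{\varepsilon M_{(a,0)}/\tau^2}.
$$

Jensen's inequality and monotonicity of $\Lambda$ give 1. Clearly 1 implies 2.

Assume 2. Fix $x\in\mathbb R$, $\|b\|=\beta\in(0,1)$ and $a=\sqrt{1-\beta^2}$. Place mass $\alpha/2$ at $S=\varepsilon+x/a$ and send the other atom to $+\infty$. With $\xi=e^{\varepsilon x/\tau^2}$, we obtain

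$$
\mathbb E\Lambda(\xi_\beta)\ge\Lambda(\xi),\qquad \xi_\beta=\xi\exp\big[\varepsilon\tau^{-2}\{\tau\beta N-\varepsilon(1-a)\}\big].
$$

As $\beta\to0$, we have $\mathbb E\xi_\beta=\xi+O(\beta^4)$ and $\mathbb E(\xi_\beta-\xi)^2\sim(\xi\varepsilon\beta/\tau)^2$. Values outside any fixed neighborhood of $\xi$ contribute $o(\beta^2)$ to these expectations.

If $\Lambda$ is not convex, it exceeds one of its chords somewhere. Subtract the chord and a small concave parabola vanishing at its endpoints, and take an interior maximizer $\xi$. A strictly concave quadratic then touches $\Lambda$ locally from above at $\xi$. The moment estimates give $\mathbb E\Lambda(\xi_\beta)<\Lambda(\xi)$ for small $\beta$, a contradiction. $\square$

For example, the sigmoid $1/(1+e^{x/\gamma})$ has this property exactly when $\tau^2\le\varepsilon\gamma$. The ramp never has it.

## 6 Discussion

At the parameters $\varepsilon=0.25$ and $\gamma=1$ used in [1], the level $\alpha=1/2$ gives $\tau_{\rm del}\approx0.396$ and $\tau_{\rm opt}\approx0.625$. The sweep $\tau\in\{0.15,0.3,0.6,1\}$ of that paper crosses both thresholds. At its baseline $\tau=0.15$, deletion helps for every log-concave signal up to risk $0.91$.

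The logarithmic rate concerns the fitted direction and the ordinary classification error. The excess ramp risk remains $O_p(n^{-1/2})$, so a small excess adversarial risk can hide a large tail. Our rate results assume fixed dimension, Gaussian tail noise and approximate global minimization. We have not determined whether some regular log-concave signal converges even more slowly than $(\log n)^{-1/2}$, nor the sharp thresholds for non-Gaussian tail noise.

### AI Use Statement

This paper was written by an AI system. No simulations were run, and the numerical values are evaluations of (1). The proofs have not been independently verified.

## References

[1] K. Wang, D. Wang, W. Chen. Tail geometry and statistical efficiency of adversarial ramp fitting. arXiv:2609.23688, 2026.

[2] N. Ho-Nguyen, S. J. Wright. Adversarial classification via distributional robustness with Wasserstein ambiguity. *Math. Program.* 198, 2023.

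[3] D. Zou, S. Frei, Q. Gu. Provable robustness of adversarial training for learning halfspaces with noise. *ICML*, 2021.

[4] J.-Y. Koo, Y. Lee, Y. Kim, C. Park. A Bahadur representation of the linear support vector machine. *JMLR* 9, 2008.

[5] S. Sabato, N. Srebro, N. Tishby. Distribution-dependent sample complexity of large margin learning. *JMLR* 14, 2013.

[6] S. Kay. Can detectability be improved by adding noise? *IEEE Signal Process. Lett.* 7, 2000.

[7] A. Rotnitzky, D. R. Cox, M. Bottai, J. Robins. Likelihood-based inference with singular information matrix. *Bernoulli* 6, 2000.

[8] B. Eltzner, S. F. Huckemann. A smeary central limit theorem for manifolds with application to high-dimensional spheres. *Ann. Statist.* 47, 2019.

[9] R. Meir, J. F. Fontanari. Calculation of learning curves for inconsistent algorithms. *Phys. Rev. A* 45, 1992.

[10] R. E. Barlow, F. Proschan. *Mathematical Theory of Reliability*. Wiley, 1965.

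[11] S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27, 1999.

[12] A. W. van der Vaart, J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[13] P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18, 1995.

[14] M. Cule, R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.* 4, 2010.
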